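\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal U}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Qc}{\mathcal Q}

\title{Decentralized Secure Aggregation with User Dropouts over Sparse Networks: An Unbounded Rate and Its Exact Order at Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies information-theoretic decentralized secure aggregation when $K$ users communicate over a graph, up to $D=K-U$ of them drop out at arbitrary times, and each user may collude with $T$ others. The survivors are assumed to stay connected and to learn after each round who has dropped. They must all recover the exact sum of the inputs over a common set that contains them. Keys are distributed in advance and the number of rounds is unrestricted. The rate is the worst-case number of transmitted symbols per input symbol, averaged over the users. On the complete graph, a rate of at most $2$ is known to suffice whenever $U>T+1$. We show that this feasibility threshold holds on every connected graph, but the constant rate does not. For every fixed $\omega\ge3$ and all feasible parameters, the largest optimal rate among graphs of treewidth at most $\omega$ is
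\[
\Theta\Big(1+\frac{\log K}{\log(\frac KD\log K)}\Big),
\]
which is $\Theta(\log K/\log\log K)$ when a constant fraction of the users may drop. The converse covers nonlinear codes and holds on planar graphs of maximum degree three. For the square grid with a constant dropout fraction, the optimal rate is between $\Omega(\log K/\log\log K)$ and $O(\log K)$. Every connected graph admits rate $O(\log^2K)$, and constant rate if $D=O(\sqrt K)$.
\end{abstract}

\section{Introduction}
Secure aggregation lets the participants in federated learning add their model updates without disclosing them, even if some participants leave during the computation~\cite{Bon}. Zhao and Sun~\cite{ZS} determined its information-theoretic communication cost in the presence of a server, and LightSecAgg~\cite{LSA} attains that cost with compact keys.

In decentralized secure aggregation (DSA) there is no server, and every surviving user must decode. Li, Zhang, Zhao, Yu and Caire~\cite{Li} solved the two-round problem on a fully connected network with at least $U$ survivors and $T$ colluders per user. It is feasible exactly when $U>T+1$, and the optimal rates of the two rounds are $1$ and $1/(U-T-1)$. In particular, the cost per user does not grow with the number of users $K$. They ask how feasibility and rates change on arbitrary or sparse networks.

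Earlier work addresses parts of this question. Topological secure aggregation~\cite{TSA,Ring} treats sparse graphs, but computes neighborhood sums and has no dropouts. Interactive secure summation~\cite{Sun} allows many rounds, on a complete graph without dropouts. Gossip methods~\cite{INCA} tolerate dropouts but return an approximate mean. Closest to our setting are Chen, Yu, Zhao and Gibbons~\cite{CYZG} and Zhao, Yu and Chen~\cite{ZYC}, who study nonprivate summation under crashes on general graphs, with a root that never fails. They count the bits sent by the busiest node for short inputs, as a function of a time budget. Their lower bounds do not grow with the input length, so they leave open whether long vectors can be summed at constant rate.

There is good reason to expect a constant rate. Long vectors can be added along a spanning tree one coordinate at a time, and then a failed relay wastes only the coordinate in transit. The obstacle is that all coordinates must be summed over the \emph{same} users. If an input becomes unavailable halfway through, the coordinates already computed must be repaired. We prove that no code avoids this cost.

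\subsection{Summary of Contributions}
Our model has predistributed keys, connected survivors, a publicly known dropout history and unrestricted rounds. The rate is averaged over users and maximized over histories with at most $D=K-U$ dropouts.
\begin{itemize}
\item We prove that the optimal rate can be unbounded. With a constant dropout fraction it is $\Omega(\log K/\log\log K)$ on certain planar graphs of degree and treewidth at most three, and also on the square grid. The converse applies to all zero-error codes and does not use the security constraint.
\item We give a scheme that matches the converse, up to a constant factor and for every $D$, on graphs of bounded treewidth.
\item We show that $U>T+1$ is the feasibility condition on every connected graph. Under it, rate $O(\log K)$ is achievable on planar graphs, $O(\log^2K)$ on all graphs, and $O(1)$ on all graphs when $D=O(\sqrt K)$.
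\end{itemize}

\section{Problem Statement}\label{sec:model}
Let $G$ be a connected graph on the user set $[K]$, $K\ge3$. User $k$ has an input $W_k\in\mathbb F_q^L$ and a key $Z_k$. The inputs are independent, uniform, and independent of the keys. The keys may be arbitrarily correlated. For a set $\Sc$ we write
\begin{equation}
W_{\Sc}\triangleq\sum_{k\in\Sc}W_k ,
\end{equation}
and we use the same notation for sums of other vectors. Entropies are in $q$-ary units, and $\log$ has base two. Fix $1\le U\le K-1$ and $T\ge0$, and put $D=K-U$.

\textbf{Communication:} A \emph{history} is a sequence $[K]=\U_0\supseteq\U_1\supseteq\cdots$ in which every $\U_r$ has at least $U$ users and induces a connected subgraph. Thus users cut off from the network count as dropouts. In round $r$, each $k\in\U_{r-1}$ forms a possibly empty message $M_{k,r}$ from its \emph{view}, which consists of its input, its key and the messages it has received. The set $\U_r$ is then revealed to all. If $k\in\U_r$, its message is \emph{delivered} to all its neighbors in $\U_r$. Message lengths, encoding functions and the decision to stop are determined by the history so far. A scheme must stop on every history.

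\textbf{Correctness:} On stopping after round $r$, the scheme names a set $\Sc\supseteq\U_r$, determined by the history, such that
\begin{equation}\label{eq:cor}
H\big(W_{\Sc}\mid \text{view of user }u\big)=0,\qquad\forall u\in\U_r .
\end{equation}

\textbf{Security:} Let $\mathbf M$ be the collection of all messages formed, delivered or not. For every history and every $\Cc\subseteq[K]$ with $|\Cc|\le T+1$,
\begin{equation}\label{eq:sec}
I\big(\{W_k\}_{k\in[K]};\mathbf M\mid W_{\Sc},\{W_k,Z_k\}_{k\in\Cc}\big)=0 .
\end{equation}

\textbf{Rate:} With $|M|$ the length of $M$ in symbols, the rate of a scheme is
\begin{equation}
R\triangleq\frac1{KL}\,\sup_{\text{histories}}\ \sum_r\sum_{k\in\U_r}|M_{k,r}| .
\end{equation}
DSA is \emph{feasible} if some scheme satisfies \eqref{eq:cor} and \eqref{eq:sec}. The optimal rate $R^*(G)$ is the infimum of $R$ over all $L$ and all such schemes.

\begin{remark}[Relation to the Two-Round Model]
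On the complete graph, the scheme of~\cite{Li} fits this model, with $\Sc=\U_1$ and $R=1+1/(U-T-1)$. On a sparse graph one cannot insist on $\Sc=\U_1$, because a user and all its neighbors may drop in round two. We therefore require only that $\Sc$ contain the final survivors, as is standard in fault-tolerant summation~\cite{CYZG}. As in~\cite{Li}, learning the surviving set is not charged to the rate.
\end{remark}

\section{Main Result}
\begin{theorem}\label{thm:feas}
On every connected graph, DSA is feasible if and only if $U>T+1$.
\end{theorem}

The main theorem is stated in terms of
\begin{equation}
\Lambda\triangleq1+\frac{\log K}{\log\big(\frac KD\log K\big)} .
\end{equation}

\begin{theorem}\label{thm:main}
Let $U>T+1$.
\begin{enumerate}
\item[(a)] Every connected $K$-user graph of treewidth at most $\omega$ has $R^*(G)\le C_\omega\Lambda$, where $C_\omega$ depends only on $\omega$.
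\item[(b)] There is a connected planar $K$-user graph, with maximum degree and treewidth at most three, for which $R^*(G)\ge c\Lambda$. Here $c>0$ is an absolute constant, and the bound holds even without \eqref{eq:sec}.
\end{enumerate}
\end{theorem}

Let $\mu(G)$ be the largest minimum degree of a simple minor of $G$. It is less than $K$, and it is at most $5$ if $G$ is planar.

\begin{theorem}\label{thm:gen}
Let $U>T+1$ and let $G$ be connected.
\begin{enumerate}
\item[(a)] $R^*(G)\le4+2D(D+1)/K$.
\item[(b)] $R^*(G)=O\big(\log(2\mu(G))\log K\big)$, with an absolute implied constant.
\item[(c)] Fix $\epsilon>0$. If $G$ is the $\sqrt K\times\sqrt K$ grid and $D\ge\epsilon K$, then $R^*(G)=\Omega(\log K/\log\log K)$ as $K\to\infty$, with a constant depending on $\epsilon$.
\end{enumerate}
\end{theorem}

We draw three conclusions.

\emph{1) Dropout tolerance:} For fixed $\omega\ge3$, the worst-case rate over graphs of treewidth at most $\omega$ is $\Theta(\Lambda)$. It stays bounded as $K$ grows if and only if $D\le K^{1-\Omega(1)}$.

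\emph{2) Mesh networks:} With a constant dropout fraction, the optimal rate of the square grid is $(\log K)^{1+o(1)}$. So is the worst-case rate over planar graphs.

\emph{3) Collusion:} Once $U>T+1$, none of the bounds depends on $T$. The keys used on the complete graph suffice on every topology.

\section{Achievability Proofs}
We first reduce DSA to a problem without secrecy. We then solve that problem for few dropouts, for bounded treewidth, and for arbitrary graphs.

Write $\U$ for the current set of survivors. In our schemes each round has one sender and one intended receiver. If the sender drops, the transmission does not take place. Otherwise we regard the dropouts of that round as occurring just after the transmission. In both cases we order the dropouts of round $r$ by decreasing distance from $\U_r$ in $G[\U_{r-1}]$. Thus, in the analysis, users drop one at a time and $G[\U]$ is always connected.

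To \emph{stream} a sum means to compute it one coordinate at a time, by adding along a spanning tree or forest of the current survivors. A coordinate interrupted by a dropout is started again. In a whole execution this wastes at most $2KD$ symbols, which does not affect the rate as $L\to\infty$.

\subsection{Keys and Security}
Suppose user $k$ holds an arbitrary vector $X_k$ of length $L$. A \emph{collection procedure of cost $\gamma$} uses no keys and delivers at most $\gamma KL$ symbols, plus a number independent of $L$. It ends with a set $\Sc\supseteq\U$ having the following property: whatever dropouts follow, each coordinate of $X_{\Sc}$ remains a sum of symbols, each known to some survivor. Our procedures work over every field, and all their decisions depend only on the history.

\begin{lemma}\label{lem:mask}
If $U>T+1$, a collection procedure of cost $\gamma$ gives $R^*(G)\le\gamma+2$.
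\end{lemma}
\begin{IEEEproof}
We use the keys of~\cite{LSA,Li}, in polynomial form. By grouping symbols into an extension field, assume $q\ge2K$. Put $\ell=U-T-1$ and choose distinct field elements $\alpha_1,\dots,\alpha_K,\xi_1,\dots,\xi_\ell$. For each block of $\ell$ coordinates, draw independent uniform polynomials $F_1,\dots,F_K$ of degree less than $U$, and set
\[
N_k=\big(F_k(\xi_1),\dots,F_k(\xi_\ell)\big),\qquad Z_k=\big(N_k,\{F_i(\alpha_k)\}_{i\in[K]}\big).
\]
Run the procedure on $X_k=W_k+N_k$, obtaining $\Sc$.

\emph{Correctness and rate:} Survivor $k$ knows $F_{\Sc}(\alpha_k)$. By interpolation, each coordinate of $N_{\Sc}$ is a linear combination of the values held by any $U$ survivors. Hence each coordinate of $W_{\Sc}=X_{\Sc}-N_{\Sc}$ is always a sum of symbols known to survivors. Stream this sum, returning each coordinate down the tree. This costs at most $2K$ symbols per coordinate.

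\emph{Security:} Fix a history and $\Cc$. All messages are functions of $(\{X_k\}_k,F_{\Sc})$. Since $\ell+|\Cc|\le U$, there is a linear map $\phi$ from $\mathbb F_q^\ell$ to polynomials of degree less than $U$ such that $\phi(w)$ takes the values $w$ at $\xi_1,\dots,\xi_\ell$ and vanishes at $\alpha_k$ for $k\in\Cc$. Let two input tuples $w,w'$ agree on $\Cc$ and have the same sum over $\Sc$. In each block, the substitution
\[
(w_k,F_k)\mapsto\big(w'_k,\;F_k+\phi(w_k-w'_k)\big)
\]
preserves the uniform law of the polynomials. It also leaves every $X_k$, the polynomial $F_{\Sc}$ and the keys of $\Cc$ unchanged. So $(\mathbf M,\{Z_k\}_{k\in\Cc})$ has the same law under $w$ and $w'$, which gives \eqref{eq:sec}.
\end{IEEEproof}

\subsection{A First Scheme: Few Dropouts}
For each coordinate in turn, pass a running sum around a spanning tree of the survivors, using at most $2K$ hops. Each user adds its symbol at its first visit. Restart the coordinate if a dropout interrupts it. If the users are first visited in the order $k_1,\dots,k_n$ and the prefix sums are $P_0,\dots,P_n$, then $k_i$ knows $P_{i-1}$ and $P_i$.

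At any later time, this coordinate of $X_{\U}$ is the sum of $P_j-P_{i-1}$ over the maximal runs $k_i,\dots,k_j$ of survivors. Call the prefix sums in this expression \emph{needed}. Each is known to a survivor. Each is $P_0$, $P_n$, or one of the two prefix sums of a dropped user, so at most $2D+2$ values per coordinate are ever needed.

After all coordinates have been processed, repeat the following as long as possible. Take a needed value that is unknown to some survivor and known to at most $D$ users, dropped users included. Pass it along an edge to one more survivor. Each value is passed at most $D$ times.

When this ends, let $\Sc=\U$. Every needed value is known to all survivors or to $D+1$ users, so it is never lost. The cost is $2+2D(D+1)/K$. Lemma~\ref{lem:mask} now proves Theorem~\ref{thm:gen}(a) and the sufficiency in Theorem~\ref{thm:feas}.

\subsection{Scheme for Bounded Treewidth}
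A tree decomposition assigns a bag $B_x\subseteq[K]$ to each node $x$ of a tree, so that every edge lies in a bag and the bags containing any given user form a nonempty subtree. Bodlaender~\cite{Bod} showed that a graph of treewidth at most $\omega$ has a rooted binary tree decomposition of depth $O(\log K)$ with bags of size at most $\kappa=3\omega+3$. Take one, and add a new root with an empty bag.

Assign each user to the highest node whose bag contains it. Let $A_x$ be the set of users assigned to $x$ or its descendants, and let $C_x=A_x\cup B_x$. This is the union of the bags at and below $x$, and all neighbors of $C_x\setminus B_x$ lie in $C_x$. Since $G[\U]$ is connected, we have the following.
\begin{itemize}
\item[(P)] If $B_x\cap\U\ne\emptyset$, every component of $G[C_x\cap\U]$ meets $B_x$. Otherwise $\U\subseteq C_x$ or $C_x\cap\U=\emptyset$.
\end{itemize}
Ignore nodes with $A_x=\emptyset$. At each depth the sets $A_x$ are disjoint, so the sizes $|C_x|$ sum to at most $(\kappa+1)K$.

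Let $g\ge2$ be a power of two. Call a node \emph{active} if its depth is a multiple of $\log g$. The \emph{successors} of an active node are its descendants $\log g$ levels below. There are at most $g$ of them, and at most $g\kappa$ users of $A_x$ lie in no successor's set $A_y$.

A \emph{result} for $x$ is a set $\Sc_x$ with $A_x\cap\U\subseteq\Sc_x\subseteq A_x$, together with at most $\kappa$ vectors whose sum is $X_{\Sc_x}$. Each vector must be known to a surviving user of $B_x$ or, if $\U\subseteq C_x$, to all survivors. The result \emph{expires} when a user of $B_x$ drops. To compute a result for an active node $x$, make attempts of the following form until one succeeds.
\begin{enumerate}
\item \emph{Gather.} While some successor has no unexpired result, compute one recursively. Then take as \emph{terms} the vectors of these results, and the vectors $X_k$ of the survivors in $A_x$ that lie in no successor's set. There are at most $2g\kappa$ terms. Each has a surviving holder in $C_x$, and their sum has the required form $X_{\Sc_x}$.
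\item \emph{Spread.} Perform $\lfloor|C_x|/g\rfloor$ passes over the terms. In each pass, every term is sent by a surviving holder to a surviving neighbor in $C_x$ that does not hold it, if there is one.
\item \emph{Stream.} If $B_x\cap\U\ne\emptyset$, stream the sum of the terms along spanning forests of $G[C_x\cap\U]$ rooted at $B_x\cap\U$. For each coordinate, every term is contributed by exactly one surviving holder. Each root obtains one vector of the result. If instead $B_x\cap\U=\emptyset$ and $\U\subseteq C_x$, stream the sum to all survivors. If $C_x\cap\U=\emptyset$, the result is empty.
\end{enumerate}
The attempt is aborted if, during Step 2 or 3, a user of $B_x$ drops or a term loses all its holders. By (P), Step 3 can otherwise always proceed. A result for the root gives all survivors a vector $X_{\Sc}$ with $\Sc\supseteq\U$, so this is a collection procedure.

\emph{Rate:} Count transmissions in units of $L$ symbols. Steps 2 and 3 of one attempt cost at most $2\kappa|C_x|+2|C_x|\le4\kappa|C_x|$. A result is recomputed only after it expires. So, over the whole execution, at most $\kappa+1$ attempts at $x$ succeed, and at most $\kappa$ are aborted by a dropout in $B_x$. Over all active nodes, these attempts cost $O(\kappa^3K(1+\log K/\log g))$.

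Every other attempt is aborted because a term is lost, say after $n$ complete passes. That term was copied in each of these passes. Otherwise its holders would have included a whole component of $G[C_x\cap\U]$, and hence, by (P), a user of $B_x$ or all survivors. So at least $n+1$ users dropped during Steps 2 and 3 of this attempt. Step 2 cost at most $2g\kappa(n+1)$. If Step 3 was reached, it cost at most $2|C_x|\le2g(n+1)$. Steps 2 and 3 of different attempts occupy disjoint periods of time, so all such attempts together cost at most $4g\kappa D$.

The procedure therefore terminates, and Lemma~\ref{lem:mask} gives
\begin{equation}\label{eq:tw}
R^*(G)=O\Big(\kappa^3\Big(1+\frac{\log K}{\log g}\Big)+\frac{\kappa gD}K\Big).
\end{equation}
Choose $g\in[2\Lambda K/D,\,4\Lambda K/D)$. Then $\log g=\Omega(\log(\frac KD\log K))$. This is immediate if $K/D\ge\log K$, and otherwise it follows from $\Lambda\ge\log K/(2\log\log K)$. So \eqref{eq:tw} is $O(\kappa^3\Lambda)$, proving Theorem~\ref{thm:main}(a).

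\subsection{General Scheme for Arbitrary Graphs}
Here one running sum travels toward the nearest user it has not yet included, leaving backups behind. We bound its detours through girth, an idea used by Mudgal, Tovey, Greenberg and Koenig~\cite{MTGK} for robot navigation. The additional difficulty is that the traveling sum can itself be destroyed. We need the following lemma, proved by the usual contraction argument for graphs of large girth; see~\cite{DR}.

\begin{lemma}\label{lem:girth}
Let a connected graph have $n$ vertices and $n-1+k$ edges, $k\ge1$, and let all its simple minors have minimum degree at most $\mu$. Then its girth is less than $(4\lceil n/k\rceil+1)(8\lceil\log\mu\rceil+3)$.
\end{lemma}
\begin{IEEEproof}
In a connected graph of girth at least $8\rho+3$, choose a maximal set of centers at pairwise distance greater than $2\rho$. Assign each vertex to a nearest center, breaking ties by a fixed order. Each resulting class is connected, has radius at most $2\rho$, and contains the ball of radius $\rho$ about its center. By the girth bound, the classes induce trees, and two classes are joined by at most one edge. Contracting them gives a simple minor, preserves the number of edges minus vertices, and divides the girth by at most $4\rho+1$.

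Suppose the lemma fails, and contract with $\rho=\lceil n/k\rceil$. The graph has a cycle, so there are at least two classes, and each has more than $\rho$ vertices. The minor thus has $n'<k$ vertices and $n'-1+k\ge2n'$ edges. Repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree at least three.

Contract a component of that graph with $\rho=\lceil\log\mu\rceil$. Each class is a tree on some $n''\ge2^\rho$ vertices, and at least $3n''-2(n''-1)>\mu$ edges leave it. This gives a minor of minimum degree greater than $\mu$, a contradiction.
\end{IEEEproof}

\textbf{Records:} Each survivor $v$ stores a record $(\Sc_v,X_{\Sc_v},\Jc_v)$, initially $(\emptyset,0,\emptyset)$, where $\Jc_v$ is a set of step numbers. The two sets are determined by the history, so only the vector is transmitted. The survivors' records will always form a chain under inclusion of both sets. Call the largest one the \emph{leading} record. Initially all users are \emph{unvisited}, and $\Qc$ denotes the set of unvisited survivors.

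Let $j_0=\lceil\log4K\rceil$ and $\beta=8(j_0+1)$, and let $\pi(t)$ be the largest power of two dividing $t$. For $t=1,2,\dots$ do the following, stopping as soon as $\Qc=\emptyset$.
\begin{enumerate}
\item \emph{Step $t$.} Choose a holder $v$ of the leading record. If $v$ is unvisited, it adds $v$ and $X_v$ to its record and becomes visited. It then sends the record one hop along a shortest path to $\Qc$ in $G[\U]$. The receiver stores it, with $t$ added to the step set. If $v$ drops instead of sending, begin the step again.
\item \emph{Backup $t$.} While fewer than $\min\{\lceil\pi(t)/\beta\rceil,|\U|\}$ survivors hold the leading record, a holder copies it to a surviving neighbor that does not hold it.
\end{enumerate}
Finally, copy the leading record in the same way until all survivors hold it.

\emph{Correctness:} A record is only ever replaced by the leading record or an extension of it. So the chain property persists, and each user's record only grows. No record contains an unvisited user, and every visited survivor $v$ lies in $\Sc_v$. Hence the leading record contains all visited survivors, whoever drops. Once $\Qc=\emptyset$, it contains all survivors.

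\emph{Rate:} Consider the moment just after the transmission of some step $n$. We bound $n$ by three estimates.

\emph{1) Copies.} During a backup, the leading record cannot change while a recipient of a copy survives. So nobody receives two copies in one backup. Backup $t$ makes no copies if $\pi(t)\le\beta$. In any case it makes at most $\min\{2\pi(t)/\beta,K\}$ copies, plus one for each dropout during it. The number of copies so far is therefore at most
\begin{equation}\label{eq:copies}
D+\sum_{j=0}^{j_0}\frac n{2^j}\cdot\frac{2^{j+1}}\beta+\sum_{j>j_0}\frac{nK}{2^j}\le D+\frac n2 .
\end{equation}

\emph{2) Lost steps.} Call $t\le n$ \emph{lost} if it is absent from the leading record. It is then absent from all survivors' records forever. Suppose $t$ is lost between steps $t'$ and $t'+1$, where $t'\ge t$. We claim that at least $(t'-t+1)/(2\beta)$ users drop between steps $t$ and $t'+1$.

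This is clear if $t'=t$. Otherwise let $2^j\le t'-t<2^{j+1}$. One of $t,\dots,t'-1$ is a multiple of $2^j$. After its backup, a record containing $t$ was held by all survivors or by at least $2^j/\beta$ of them. The first case is impossible, since $t$ is later lost. In the second case all these holders dropped, which proves the claim.

Take the interval $[t,t']$ of the first lost step, then that of the first lost step after $t'$, and so on. These intervals are disjoint and cover all lost steps. So at most $2\beta D$ steps are lost.

\emph{3) Detours.} Let $G^\star$ be $G[\U]$ with an extra vertex $\star$ joined to $\Qc$. Let $d(v)$ be the distance from $v$ to $\star$, and put
\[
\Phi=\max_{v\in\U}\big(|\Jc_v|+d(v)\big).
\]
Initially $\Phi=1$. The transmission in a step does not increase $\Phi$, and a copy increases it by at most one. The remaining events are visits, which delete an edge $x\star$, and dropouts, which delete a vertex $x$. There are at most $2K$ of them, and $G^\star$ has stayed connected.

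Suppose an event increases $\Phi$ by $\delta>0$, and let $v$ attain the new maximum. Then $d(v)$ increased by at least $\delta$, so an old shortest path from $v$ to $\star$ used the deleted edge or vertex. The two vertices on either side of the break are at distance at least $\delta$ after the event.

Select the $k$ largest positive increases, and let $\delta_k$ be the smallest of them. Start with a spanning tree of the present $G^\star$ and undo all events in reverse order. For a selected event, restore the broken piece of its path, which is one edge, or one vertex with two edges. For any other dropout, restore the vertex with one of its edges. For any other visit, restore nothing.

At every stage we have a connected spanning subgraph of the graph $G^\star$ of that time. So every cycle created has length greater than $\delta_k$. The final graph has $K+1$ vertices and $K+k$ edges, and its minors have minimum degree at most $\mu(G)+1$. Lemma~\ref{lem:girth} gives $\delta_k=O((K/k)\log(2\mu(G)))$.

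Summing over $k\le2K$ and combining the three estimates,
\[
n-2\beta D\le\Phi\le1+D+\frac n2+O\big(K\log K\log(2\mu(G))\big).
\]
Thus the procedure stops after $O(K\log K\log(2\mu(G)))$ steps. The backups are bounded by \eqref{eq:copies}, and the final copying takes at most $K$ transmissions. Lemma~\ref{lem:mask} proves Theorem~\ref{thm:gen}(b).

\section{Converse Proofs}
We first settle the infeasible regime. We then construct a recursive network, give a dropout strategy that forces new traffic at each level of the recursion, and embed the network in the grid.

\subsection{Infeasibility When $U\le T+1$}
Choose a connected set $\Cc$ of $U$ users. In the history without dropouts, let $\mathbf M^r$ be the messages formed in the first $r$ rounds. The users of $\Cc$ eventually decode $W_{[K]}$, and $\Cc\ne[K]$. So there is a first $r\ge1$ with
\begin{equation}\label{eq:leak}
I\big(\{W_k\}_{k\in[K]};\mathbf M^r\mid\{W_k,Z_k\}_{k\in\Cc}\big)>0 .
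\end{equation}
Now let all users outside $\Cc$ drop in round $r$. The same messages $\mathbf M^r$ are formed. The survivors' views are functions of $\mathbf M^{r-1}$ and $\{W_k,Z_k\}_{k\in\Cc}$, which are jointly independent of the other inputs. Correctness forces $\Sc=\Cc$, and then \eqref{eq:leak} contradicts \eqref{eq:sec}. This completes the proof of Theorem~\ref{thm:feas}.

\subsection{The Network}
Let $b\ge12$ be a multiple of four, and put
\[
h=4b^3,\qquad m=bh,\qquad \nu_j=b^2(bm)^j .
\]
A \emph{gadget} has two \emph{ports}, which are its only users with outside neighbors. A level-$0$ gadget is a path of $\nu_0$ users whose ends are its ports. A level-$j$ gadget is built as follows, where a series connection joins consecutive pieces by single edges.
\begin{itemize}
\item A \emph{cell} consists of a level-$(j-1)$ gadget (a \emph{child}), two end users each joined to one port of the child, and a \emph{bypass} user joined to both end users.
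\item A \emph{group} is a series connection of a path of $h\nu_{j-1}$ users, then $m$ cells, then a second such path. The two paths are its \emph{leads}.
\item A \emph{half} is a series connection of $b/2$ groups.
\item The gadget has two halves, with ends $a_1,a_2$ and $a'_1,a'_2$, and two new ports $p,p'$. Six \emph{switch} users of degree two link the pairs
\[
pa_1,\quad pa_2,\quad p'a'_1,\quad p'a'_2,\quad a_1a'_1,\quad a_2a'_2 .
\]
\end{itemize}
All degrees are at most three, allowing one outside edge at each port. If the halves and switches are replaced by edges and the edge $pp'$ is added, we get the triangular prism, which is planar and has treewidth three. Gluing two graphs along an edge, and deleting edges, preserve planarity and treewidth at most three. By induction, every gadget, together with an edge between its ports, has both properties.

The number $n_j$ of users satisfies $n_j=bm(n_{j-1}+3)+2bh\nu_{j-1}+8$. Hence $n_j/\nu_j\le n_{j-1}/\nu_{j-1}+3/b$, and
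\begin{equation}\label{eq:size}
\nu_j\le n_j\le(1+3j/b)\,\nu_j .
\end{equation}
For use on the grid, we also allow the edges of a gadget to be subdivided, provided every level-$j$ gadget in it has at most $b\nu_j$ users.

\begin{lemma}\label{lem:gadget}
Let $1\le J\le b/12$. Suppose that $G$ contains $n$ disjoint induced level-$J$ gadgets and at least one other user, and that $2nJ\nu_J/b$ dropouts are allowed. Then every scheme satisfying \eqref{eq:cor} has a history in which at least $nJ\nu_JL/20$ symbols are delivered.
\end{lemma}

The idea is to wait until almost all children have done their work. A few dropouts in the last unfinished group then make its earlier transmissions insufficient for every sum the scheme may still choose. The switches place that group far from both ports, so the missing information must cross many children that have already paid once.

\subsection{Hidden Sums}
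Fix a realization of the keys. The inputs remain independent and uniform, and decoding remains exact. We construct a single history, which depends on the scheme but not on the inputs. \emph{Time $r$} is the period between rounds $r$ and $r+1$, and to \emph{remove} a user at time $r$ is to exclude it from $\U_{r+1}$. After the scheme stops, we append silent rounds.

Call $\Sc\subseteq[K]$ \emph{recoverable} at a given moment if $W_{\Sc}$ is a function of the survivors' joint view. Later joint views are functions of earlier ones, so the family of recoverable sets only shrinks.

Let $A$ be a set of users in which only two, its ports, have outside neighbors. Define
\[
V_A^r\triangleq\big(\{W_k\}_{k\notin A},\ \text{messages delivered by the ports of $A$ in rounds }1,\dots,r\big).
\]
By induction on the rounds, the view at time $r$ of every user outside $A$ is a function of $V_A^r$.

A gadget $Y$ is \emph{hidden} at time $r$ if there is no recoverable set $\Sc$ that contains all survivors of $Y$ and for which $W_{\Sc}$ is a function of $V_Y^r$. Removing users outside $Y$ at that time keeps it hidden. If a child $Y'$ of $Y$ is hidden, so is $Y$, because $V_Y^r$ is a function of $V_{Y'}^r$.

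Being hidden guarantees only some positive uncertainty. The next lemma turns many hidden children into uncertainty $L/2$, simultaneously for all sums that remain possible.

\begin{lemma}\label{lem:boost}
Suppose that at time $\tau$ a group has hidden children $Y_1,\dots,Y_h$, and that its two leads contain users $z_1$ and $z_2$, respectively, each of which has delivered fewer than $b^3L$ symbols. Let $A$ be the part of the group from $z_1$ to $z_2$, inclusive. Then for some $i\in[h]$, after removing all users of $Y_{i+1},\dots,Y_h$,
\begin{equation}\label{eq:boost}
H(W_{\Sc}\mid V_A^\tau)\ge L/2
\end{equation}
for every recoverable $\Sc$ that contains all survivors of $A$.
\end{lemma}
\begin{IEEEproof}
Suppose not, and for each $i$ let $\Sc_i$ violate \eqref{eq:boost} after the $i$-th choice of removals.

For $i<h$, the sum $W_{\Sc_i}$ is determined by views outside $Y_{i+1}$, and hence by $V_{Y_{i+1}}^\tau$. Also, $\Sc_i$ was recoverable before the removals. Since $Y_{i+1}$ was hidden, $\Sc_i$ omits a user $u_i\in Y_{i+1}$ that was alive before the removals. This user survives under every choice $l>i$. Thus
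\[
u_i\notin\Sc_i,\qquad u_i\in\Sc_l\ \text{ for } l>i,\qquad z_1\in\Sc_l\ \text{ for all } l.
\]

These relations make the indicator vectors of the sets $\Sc_l\cap A$ linearly independent. Indeed, suppose a combination with coefficients $c_l$ vanishes. Evaluating at $z_1$ gives $\sum_lc_l=0$. Evaluating at $u_i$ then gives $\sum_{l:u_i\notin\Sc_l}c_l=0$. This sum contains $c_i$ and no later coefficient. So $c_1,\dots,c_{h-1}$ vanish in turn, and then so does $c_h$.

Consequently $W_{\Sc_1},\dots,W_{\Sc_h}$ are independent and uniform given the inputs outside $A$. The messages of $z_1$ and $z_2$ have fewer than $2b^3L$ symbols, so
\[
hL=H\big(W_{\Sc_1},\dots,W_{\Sc_h}\mid\{W_k\}_{k\notin A}\big)
\le2b^3L+\sum_{i=1}^hH(W_{\Sc_i}\mid V_A^\tau)<2b^3L+\frac{hL}2=hL,
\]
a contradiction.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:gadget}}
Put $\theta=(1-1/b)^2$. By induction on $j\le J$, we define a strategy that removes users of a level-$j$ gadget $Y$ and may at some time declare $Y$ \emph{ripe}. Whatever happens outside $Y$, the following will hold for as long as the strategy is run.
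\begin{enumerate}
\item[(I1)] The survivors of $Y$ induce a connected graph containing both ports.
\item[(I2)] At every time up to and including its ripening time, $Y$ is hidden after the strategy's removals at that time.
\item[(I3)] Once $Y$ is ripe, no more removals are made in it, and it has a \emph{spine}: a set of at least $\theta^j\nu_j$ users, each lying on every surviving path in $Y$ between its ports.
\item[(I4)] By its ripening time, the users of $Y$ have delivered at least $j\theta^j\nu_jL/16$ symbols.
\end{enumerate}
A level-$0$ gadget is declared ripe at time $0$, with the whole path as its spine. It is hidden because nothing has been sent.

\textbf{Waiting:} Let $j\ge1$. At each time, first run the strategies of all children. Let $\tau$ be the first time after which every group has fewer than $h$ unripe children. Before $\tau$ some child is unripe, and therefore hidden, so $Y$ is hidden. If $\tau$ never occurs, there is nothing more to prove.

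By the choice of $\tau$, some group $\Gamma$ has at least $h$ children that were not ripe before time $\tau$. If $\tau=0$, any group will do. By (I2), these children are hidden at time $\tau$. Now stop all strategies inside $Y$ permanently.

\textbf{Straightening:} At time $\tau$, remove every bypass in the cells of the groups other than $\Gamma$. Next choose $\{e,f\}=\{1,2\}$, keep the switches on $pa_e$, $a_fa'_f$ and $a'_ep'$, and remove the other three. The $b$ groups now lie in series between the ports. The half containing $\Gamma$ has $b/2-1$ other groups, so we can choose $e$ to leave at least $b/4$ groups on each side of $\Gamma$.

Let $\mathcal L$ and $\mathcal R$ be the unions of the spines of the ripe children in the groups on the two sides of $\Gamma$. Every group has at least $m-h$ ripe children, and $(b-1)(m-h)=\theta bm$. Hence $\mathcal L\cup\mathcal R$ is a spine with at least $\theta^j\nu_j$ users, and
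\begin{equation}\label{eq:sides}
|\mathcal L|,\ |\mathcal R|\ \ge\ \frac b4(m-h)\theta^{j-1}\nu_{j-1}\ \ge\ \frac{\theta^j\nu_j}4 .
\end{equation}

\textbf{Ripening:} There are two cases.

\emph{Case 1: every user of some lead of $\Gamma$ has delivered at least $b^3L$ symbols.} Declare $Y$ ripe at time $\tau$. It still has a hidden child, which gives (I2). The lead alone has delivered at least $b^3h\nu_{j-1}L=b\nu_jL$ symbols, which gives (I4).

\emph{Case 2: otherwise.} Make the removals given by Lemma~\ref{lem:boost} in $\Gamma$. These are the last removals in $Y$. Since recoverable sets only disappear, \eqref{eq:boost} holds from now on for every recoverable $\Sc$ containing all survivors of $Y$. Declare $Y$ ripe at the first time by which all users of $\mathcal L$, or all users of $\mathcal R$, have each delivered at least $L/4$ symbols after round $\tau$.

At time $\tau$, (I2) follows from \eqref{eq:boost}, because $V_Y^\tau$ is a function of $V_A^\tau$. Now let $r>\tau$ be at most the ripening time. There are $x\in\mathcal L$ and $y\in\mathcal R$ whose messages $\mathbf M'$ in rounds $\tau+1,\dots,r-1$ have total length less than $L/2$. In the surviving network, $\{x,y\}$ separates $A$ from the ports of $Y$ and from all users outside $Y$. The views at time $\tau$ of the users beyond this cut are functions of $V_A^\tau$. So their views at time $r-1$ are functions of $(V_A^\tau,\mathbf M')$. These views determine the ports' messages through round $r$. Therefore, for every $\Sc$ as above,
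\[
H(W_{\Sc}\mid V_Y^r)\ge H(W_{\Sc}\mid V_A^\tau,\mathbf M')\ge L/2-H(\mathbf M')>0,
\]
which proves (I2).

For (I4), add the symbols delivered through round $\tau$ by the ripe children outside $\Gamma$ to those delivered after round $\tau$ by $\mathcal L$ or $\mathcal R$. By induction and \eqref{eq:sides}, the total is at least
\[
\theta bm\cdot\frac{(j-1)\theta^{j-1}\nu_{j-1}L}{16}+\frac{\theta^j\nu_j}4\cdot\frac L4=\frac{j\theta^j\nu_jL}{16}.
\]

In both cases (I3) was shown above. Property (I1) holds because each cell keeps its child or its bypass, and the three remaining switches connect the halves and the ports. Any subdividing users stay attached to a surviving endpoint. This completes the induction.

\textbf{Counting:} Run the strategy on all $n$ level-$J$ gadgets. By (I1), the network stays connected. Apart from its children's strategies, a level-$j$ gadget removes at most $h\cdot b\nu_{j-1}+bm+3\le2\nu_j/b$ users. There are $n\nu_J/\nu_j$ such gadgets. So at most $2nJ\nu_J/b$ users are removed, and we obtain a valid history.

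After the scheme stops, its set $\Sc$ is recoverable and contains all survivors. A user outside the gadgets knows $W_{\Sc}$, so no level-$J$ gadget is hidden. By (I2), all of them have ripened. Since $\theta^J\ge1-2J/b\ge5/6$, (I4) proves the lemma.\hfill$\blacksquare$

\subsection{Converse for Theorem~\ref{thm:main}(b)}
Without dropouts, the messages of each user must determine its input given all other inputs. So $R^*(G)\ge1$ on every graph.

Let $b$ be the least multiple of four with $b\ge12(K/D)\log K$, and let $J=\lfloor\log K/(9\log b)\rfloor$. Then $\Lambda=O(1+J)$. If $J=0$, take $G$ to be a path.

Otherwise $J\le b/12$, and \eqref{eq:size} gives $2n_J\le4\nu_J\le b^{9J}\le K$. Connect $n=\lfloor(K-1)/n_J\rfloor$ unsubdivided level-$J$ gadgets and a path on the remaining users in series. This graph is planar, with degree and treewidth at most three. We have $nn_J\ge K-n_J\ge K/2$, and hence $K/4\le n\nu_J\le K$. Also $2nJ\nu_J/b\le2JK/b\le D$. Lemma~\ref{lem:gadget} gives
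\[
R^*(G)\ge\max\{1,J/80\}=\Omega(\Lambda).
\]

\subsection{Converse for the Square Grid}
We first draw a subdivision of the level-$j$ gadget in a rectangular grid, with its ports on the border. At level $0$, use a path winding through a $b\times b$ square.

Given the drawing at level $j-1$, surround it by a frame of constant width. In the frame draw the end users and the bypass of its cell, with connections leaving to the left and right. Call the framed rectangle a \emph{tile}. A tile can instead hold a winding left-to-right path of at least $\nu_{j-1}$ users. So a group fits in a row of $m+2h$ tiles.

Stack $b$ such rows. Join the upper $b/2$ rows alternately at their right and left ends, and do the same for the lower $b/2$ rows. Since $b/2$ is even, the ends of the halves lie on the left, in the order $a_1,a_2,a'_2,a'_1$. Route the switch path $a_1a'_1$ around the top, right and bottom. The ports and the other five switch paths fit without crossings in a strip of constant width on the left.

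All side lengths are at least $b$, so each level multiplies the area by at most $bm(1+O(1/b))$. For $j\le b$ the area is therefore $O(\nu_j)$. Doubling all coordinates subdivides every edge and makes the drawing an \emph{induced} subgraph, still of area $O(\nu_j)$. For large $b$ this meets the size restriction $b\nu_j$.

Now let $D\ge\epsilon K$ with $K$ large. Take $b=4\lceil3\log K\rceil$ and $J=\lfloor\log K/(40\log b)\rfloor$, so that $\nu_J\le K^{1/4}$. In a corner square of side $\lfloor\sqrt{D/2}\rfloor$, draw $n$ level-$J$ gadgets in series, row by row, with $n\nu_J=\Omega(D)$. Attach the series to the rest of the grid at one end only.

Let all other users of this square drop in round one. They deliver nothing, so the proof of Lemma~\ref{lem:gadget} applies to the remaining connected graph. It removes at most $2nJ\nu_J/b\le D/2$ further users. Thus $R^*(G)=\Omega(JD/K)=\Omega(\epsilon\log K/\log\log K)$, which proves Theorem~\ref{thm:gen}(c).

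\section{Conclusion}
When the survivors stay connected, topology has no effect on the feasibility of DSA with dropouts, but it can make the optimal rate unbounded. For every fixed treewidth bound of at least three, we determined the worst-case rate up to a constant factor, for all numbers of dropouts.

Some gaps remain. With a constant dropout fraction, our bounds differ by a factor of $\log\log K$ for planar graphs. For arbitrary graphs, the worst-case rate is only located between $\Omega(\log K/\log\log K)$ and $O(\log^2K)$. The converse is asymptotic, and its constants are weak. It also bounds the load of the busiest user, whereas our schemes control only the average load and use many rounds. The optimal per-user load, and the tradeoff with latency, are left open here.

\begin{thebibliography}{99}
\bibitem{Bon} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.
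\bibitem{ZS} Y. Zhao and H. Sun, ``Information theoretic secure aggregation with user dropouts,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 11, 2022.
\bibitem{LSA} J. So \emph{et al.}, ``LightSecAgg: A lightweight and versatile design for secure aggregation in federated learning,'' in \emph{Proc. MLSys}, 2022.
\bibitem{Li} Z. Li, X. Zhang, Y. Zhao, H. Yu, and G. Caire, ``Information-theoretic decentralized secure aggregation with user dropouts,'' arXiv:2605.22261, 2026.
\bibitem{TSA} X. Zhang, Z. Li, H. Yu, K. Wan, H. Sun, M. Ji, and G. Caire, ``Information-theoretic secure aggregation over regular graphs,'' arXiv:2601.19183, 2026.
\bibitem{Ring} X. Zhang, H. Yu, Z. Li, Y. Zhao, and G. Caire, ``Optimal communication rate of secure aggregation over ring networks with pairwise keys,'' arXiv:2605.01849, 2026.
\bibitem{Sun} H. Sun, ``The capacity of interactive secure summation,'' arXiv:2610.29954, 2026.
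\bibitem{INCA} C. Sabater, S. Ben Mokhtar, and J. Ramon, ``Dropout-robust mechanisms for differentially private and fully decentralized mean estimation,'' \emph{Proc. Privacy Enhancing Technologies}, no. 2, 2026.
\bibitem{CYZG} B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons, ``The cost of fault tolerance in multi-party communication complexity,'' \emph{J. ACM}, vol. 61, no. 3, 2014.
\bibitem{ZYC} Y. Zhao, H. Yu, and B. Chen, ``Near-optimal communication-time tradeoff in fault-tolerant computation of aggregate functions,'' in \emph{Proc. ACM PODC}, 2014.
\bibitem{Bod} H. L. Bodlaender, ``NC-algorithms for graphs with small treewidth,'' in \emph{Proc. Graph-Theoretic Concepts in Computer Science (WG)}, 1988.
\bibitem{MTGK} A. Mudgal, C. Tovey, S. Greenberg, and S. Koenig, ``Bounds on the travel cost of a Mars rover prototype search heuristic,'' \emph{SIAM J. Discrete Math.}, vol. 19, no. 2, 2005.
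\bibitem{DR} R. Diestel and C. Rempel, ``Dense minors in graphs of large girth,'' \emph{Combinatorica}, vol. 25, no. 1, 2005.
\end{thebibliography}
\end{document}
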